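# The Price of Monotone Activation Functions in Quadratic Optimization by Analog Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1 Neural Network Model

We study the continuous Hopfield network with zero bias and an activation function that may vary in time:

$$\dot u=-u+Wg_t(u),\qquad u(0)=Wx^0. \tag{1.1}$$

Here $W$ is a symmetric $n\times n$ matrix, and the same function $g_t:\mathbb R\to\mathbb R$ acts on every coordinate. A *schedule* is a family $(g_t)$ that is piecewise continuous in $t$ and Lipschitz in its argument, uniform Lipschitz bounds being required only on bounded time intervals. It is *monotone* if every $g_t$ is nondecreasing. The *answer* at time $t$ is $s(t)=\operatorname{sgn}g_t(u(t))$, with $\operatorname{sgn}0=1$.

The coordinates of $x^0$ are independent. In the *continuous start* they are uniform on $[-1,1]$. In a *grid start* they are uniform on the multiples of $1/Q$ in $[-1,1]$, for an integer $Q\ge n$. The trajectory is $u=Wx$, where $\dot x=-x+g_t(Wx)$ and $x(0)=x^0$. Thus (1.1) includes mean-field annealing from a random point [15].

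Since Hopfield and Tank [9], such networks have been used to maximize $x^TWx$ over the cube. Adler and Verma [1] compared them with mathematical programming on convex problems. They distinguished a *primal model*, which needs an increasing activation, from a *dual model*, which needs semidefinite weights and a start in the range of $W$, but no monotonicity. We carry the comparison over to nonconvex problems and ask two questions. How good is the best possible activation function? Is anything gained by dropping monotonicity?

For positive semidefinite $W$, semidefinite programming guarantees a fraction $2/\pi$ of the optimum [13], and any larger constant is NP-hard to guarantee [2]. We prove the following.

1. **Monotone networks guarantee at most $(2+o(1))/\ln n$** (Theorem 4.1). On one matrix of rank two, with high probability over either start, this bound holds for all monotone schedules at all times.
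2. **The constant 2 is exact** (Theorem 4.2). One increasing activation, with no annealing, attains $(2-o(1))/\ln n$ on every positive semidefinite matrix. This holds almost surely from the continuous start, for large $t$, when the gain is set from the optimal value known within a factor of two.
3. **Non-monotone networks attain $2/\pi-\epsilon$** (Theorem 4.3). This holds in expectation, in polynomial time, for integer matrices and a suitable grid start. The schedule is random and depends only on $n$, $\epsilon$ and the largest weight. It uses polynomially many bits of each potential, so the result concerns the model and is not a circuit design.

Section 5 treats cut problems, simulated annealing and degree normalization.

The known negative results are of other kinds. They are experimental [18], or conditional on complexity assumptions [2, 3], or concern simulated annealing on other problems, such as independent set [5]. In the positive direction, Morita [12] found that non-monotone activations improve associative memory, and Zhou et al. [20] design schedules for random spin glasses by dynamical mean-field methods. I know of no earlier determination of the worst-case ratio over all monotone activations and schedules.

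## 2 Quadratic Optimization Problem

**Problem 2.1** Binary Quadratic Optimization

$$\mathrm{OPT}(W)=\max\{x^TWx:\ x\in\{-1,1\}^n\}.$$

**Problem 2.2** Semidefinite Relaxation

| | Primal | | Dual |
|---|---|---|---|
| max | $\sum_{i,j}W_{ij}\,v_i\cdot v_j$ | min | $\sum_i w_i$ |
| subject to | $v_1,\dots,v_n$ unit vectors | subject to | $W\preceq\operatorname{diag}(w)$ |

The common value $\mathrm{SDP}(W)$ is at least $\mathrm{OPT}(W)$. If $W\succeq0$, then $\mathrm{OPT}(W)$ is also the maximum over $[-1,1]^n$, and $\operatorname{tr}W\le \mathrm{OPT}(W)\le n\operatorname{tr}W$.

A nonzero $W$ with zero diagonal is a *signed graph*. The edge $ij$ is satisfied if $W_{ij}x_ix_j>0$. The satisfied fraction of the total weight is

$$\operatorname{sat}(x)=\frac12+\frac{x^TWx}{2\sum_{i,j}|W_{ij}|}.$$

**Theorem 2.3 Hyperplane Rounding** ([13], [7])
*Let $v_i$ be unit vectors, $\gamma$ a standard Gaussian vector, and $s_i=\operatorname{sgn}(v_i\cdot\gamma)$. Put $V=\sum W_{ij}\,v_i\cdot v_j$.*

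**(a)** *If $W\succeq0$, then $\mathbb E\,s^TWs\ge\frac2\pi V$.*

**(b)** *If $W$ is a signed graph, then $\mathbb E\operatorname{sat}(s)\ge0.878\left(\frac12+V/(2\sum|W_{ij}|)\right)$.* ∎

## 3 Convergence and Invariance

We use two standard facts. For (a) see [11]. Part (b) is the center-stable manifold theorem [16] together with a countable covering of the critical set, as in [14].

**Theorem 3.1** *Suppose that $E$ is real-analytic on an open set $\Omega$, and consider $\dot y=\nabla E(y)$.*

**(a)** *A trajectory that stays in a compact subset of $\Omega$ converges to a critical point.*

**(b)** *The initial points whose trajectories converge in $\Omega$ to a critical point where $\nabla^2E$ has a positive eigenvalue form a null set.* ∎

### 3.1 Primal Model

A nondecreasing function never reverses the order of two neurons. If $W$ also preserves some ordering, the network cannot leave it. This is the principle behind stochastically monotone Markov chains [6].

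**Proposition 3.2** *Suppose that*

**(i)** *$\mathcal K$ is a closed convex cone and $u(t_0)\in\mathcal K$.*

**(ii)** *Every nondecreasing function, applied coordinatewise, maps $\mathcal K$ into itself.*

**(iii)** *$(W+cI)\mathcal K\subseteq\mathcal K$ for some $c\ge0$.*

*Then, for any monotone schedule $g_t$ and any schedule $\psi_t$, the solution of $\dot u=\psi_t(u)+Wg_t(u)$ stays in $\mathcal K$ for $t\ge t_0$. If $g_t$ and $\psi_t$ are odd, (ii) is needed only for odd functions.*

**Proof :** Fix a bounded time interval. For large $C$, the function $v\mapsto Cv+\psi_t(v)-cg_t(v)$ is nondecreasing. Hence

$$F_t(u)=Cu+\psi_t(u)-cg_t(u)+(W+cI)g_t(u)$$

maps $\mathcal K$ into itself. The dynamics is equivalent to

$$u(t)=e^{-C(t-t_0)}u(t_0)+\int_{t_0}^te^{-C(t-\tau)}F_\tau(u(\tau))\,d\tau .$$

The Picard iterates started from the constant $u(t_0)$ lie in $\mathcal K$, and so does their limit. ∎

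The dynamics (1.1) is the case $\psi_t(v)=-v$.

### 3.2 Dual Model

Let $W=AA^T\succeq0$, where $A$ has full column rank and rows $a_i$. For a fixed activation $g=G'$, the trajectory of (1.1) is $u=Ay$, where

$$\dot y=\nabla E(y),\qquad E(y)=\sum_iG(a_i\cdot y)-\tfrac12|y|^2,\qquad y(0)=A^Tx^0. \tag{3.1}$$

Since $|y|^2=u^TW^+u$, this is the dual energy function of [1]. It increases here because $W$ has the opposite sign. Its local maxima yield dual feasible points of Problem 2.2, much as in low-rank semidefinite programming [4].

**Proposition 3.3** *Suppose that*

**(i)** *$W\succeq0$ is nonzero and the start is continuous.*

**(ii)** *$g_t=g$ is independent of $t$, and $|g|\le1$.*

**(iii)** *$g$ is real-analytic with $g'>0$ on an open interval containing $[-\mathrm{OPT},\mathrm{OPT}]$.*

*Then almost surely $u(t)$ converges to a point $u^*=Wg(u^*)$, and $W\preceq\operatorname{diag}(1/g'(u_i^*))$.*

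**Proof :** We have $y(t)=A^Tx(t)$ with $x(t)\in[-1,1]^n$, so $|y(t)|^2\le\mathrm{OPT}$. Also $|a_i|^2\le\operatorname{tr}W\le\mathrm{OPT}$. Hence $E$ is analytic near the closed ball containing the trajectory. The vector $y(0)$ has a density. By Theorem 3.1, almost surely $y(t)$ converges to a critical point with $A^TDA\preceq I$, where $D=\operatorname{diag}g'(u^*)$. This is equivalent to $D^{1/2}WD^{1/2}\preceq I$. ∎

## 4 Optimization

### 4.1 Monotone Trajectories

**Theorem 4.1** *For every large $n$ there is a rational positive semidefinite $n\times n$ matrix $W$ of rank two with the following property. For either start, with probability at least $1-5/\ln^2n$,*

$$s(t)^TWs(t)\le\frac{2+o(1)}{\ln n}\,\mathrm{OPT}(W)$$

*holds simultaneously for all monotone schedules and all $t\ge0$.*

In particular, the schedule may be chosen with full knowledge of $W$ and $x^0$, or by feedback from the state.

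The matrix is built from two vectors $p$ and $\ell$. Almost all of the optimal value comes from $\ell$. We show that the neurons remain ordered as in $p$, and that such states see very little of $\ell$.

**Proof :** *The matrix.* Put

$$m=\lceil\ln^2n\rceil,\qquad L=\lfloor\ln n-13\ln\ln n\rfloor,\qquad\lambda=L/m^2,$$

so that $\lambda m\to0$. Define

$$N_1=m^5,\qquad N_{k+1}=\left\lceil N_k\,\frac{1+\lambda(k+1)}{1-\lambda k}\right\rceil\quad(1\le k<m). \tag{4.1}$$

There are two *hubs*, with $(p_i,\ell_i)=(1,0)$ and $(-1,0)$. For $1\le k\le m$ and each of the four choices of signs, there are $N_k$ neurons with

$$(p_i,\ell_i)=(\pm1/N_k,\ \pm k/N_k).$$

By (4.1), $\ln(N_{k+1}/N_k)\le\lambda(2k+1)+O(\lambda^2m^2)+1/N_1$. Summing gives $\ln(N_m/N_1)\le L+O(1)$. So we have used $O(m^6e^L)=o(n)$ neurons. Give the others $(p_i,\ell_i)=(0,0)$, and set

$$W=pp^T+2\lambda\,\ell\ell^T .$$

We have $p\cdot\mathbf 1=\ell\cdot\mathbf 1=0$, $\|p\|_1=4m+2$ and $\|\ell\|_1=2m(m+1)$.

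*The cone.* Let

$$\mathcal K=\{x:\ x_i\ge x_j\text{ whenever }p_i>p_j\}.$$

Both $\mathcal K$ and $-\mathcal K$ satisfy condition (ii) of Proposition 3.2. By (4.1), the intervals $[(1-\lambda k)/N_k,(1+\lambda k)/N_k]$ lie in $(0,1)$, decrease with $k$, and have disjoint interiors. Thus $p+\tau\lambda\ell\in\mathcal K$ for $|\tau|\le1$. Since $Wx=(p\cdot x)p+2(\ell\cdot x)\lambda\ell$, it follows that

$$p\cdot x\ge2|\ell\cdot x|\quad\Longrightarrow\quad Wx\in\mathcal K. \tag{4.2}$$

We claim that

$$x\in\mathcal K\quad\Longrightarrow\quad p\cdot x\ge2|\ell\cdot x|. \tag{4.3}$$

A vector in $\mathcal K$ is a constant plus a nonnegative combination of the indicators of its superlevel sets. So it suffices to treat $x=\mathbf 1_U$, where $U$ consists of all neurons with $p_i>\phi$ and some neurons with $p_i=\phi$, for a value $\phi$ of $p$.

Complementing $U$ and then applying the symmetry $(p,\ell)\mapsto(-p,-\ell)$ preserves both inner products. We may therefore assume $\phi\ge0$. If $\phi\in\{0,1\}$, then $\ell\cdot x=0\le p\cdot x$.

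Otherwise $\phi=1/N_k$. Let $U$ contain $j$ neurons with $p_i=\phi$, and put $\tau=\min(1,j/N_k)$. A complete level set of $p$ contributes nothing to $\ell\cdot x$. Hence

$$2|\ell\cdot x|\le2k\tau\le1+2(k-1)+\tau\le p\cdot x .$$

This proves (4.3). Together with (4.2) it gives $W\mathcal K\subseteq\mathcal K$. By Proposition 3.2, both $\mathcal K$ and $-\mathcal K$ are invariant under every monotone schedule.

*The start.* Let $Z=2|\ell\cdot x^0|$. Then

$$\mathbb EZ^2\le4|\ell|^2=16\sum_kk^2/N_k\le16/m^2 .$$

Condition on every coordinate of $x^0$ except that of the first hub. This fixes $Z$, and $p\cdot x^0$ is the remaining coordinate plus a constant. Hence, for either start,

$$\Pr(|p\cdot x^0|<Z)\le\mathbb EZ+1/n\le5/\ln^2n .$$

Outside this event, (4.2) puts $u(0)$ in $\mathcal K$ or in $-\mathcal K$.

*The value.* Every answer $s$ then lies in $\pm\mathcal K$, and (4.3) gives

$$s^TWs\le(1+\lambda/2)\|p\|_1^2\le16(1+\lambda/2)(m+1)^2. \tag{4.4}$$

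The vector $\operatorname{sgn}\ell$ shows that $\mathrm{OPT}\ge2\lambda\|\ell\|_1^2=8L(m+1)^2$. The ratio is at most $(2+\lambda)/L$. ∎

By Proposition 3.2, the theorem remains true if $-u$ is replaced by any schedule $\psi_t(u)$. A bias, self-coupling or Lipschitz local nonlinearity common to all neurons therefore does not help.

### 4.2 An Optimal Monotone Activation

For $\kappa>0$ and large $n$, now put $L=\ln n+2\ln\ln n$ and $\theta=\kappa/\sinh(L-1)$. For $|x|\le1-1/L$ define

$$h(x)=\theta\sinh\varphi(x),\qquad\varphi(x)=Lx\left(2-\sqrt{x^2+L^{-2}}\right).$$

With $r=\sqrt{x^2+L^{-2}}$ we have $|x|<r<1$ and $\varphi'=L(2-r-x^2/r)$. Therefore

$$0<\varphi'(x)\le2L(1-|x|). \tag{4.5}$$

Moreover $\varphi(1-1/L)>L-1$, so the range of $h$ contains $[-\kappa,\kappa]$ in its interior. Let $g^\kappa$ be the inverse of $h$, extended continuously by constants. The parameter $\kappa$ only sets the gain, since $g^\kappa(v)=g^1(v/\kappa)$.

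**Theorem 4.2** *Suppose that*

**(i)** *$W\succeq0$ is nonzero and $\mathrm{OPT}(W)\le\kappa\le2\,\mathrm{OPT}(W)$.*

**(ii)** *$g_t=g^\kappa$ for all $t$, and the start is continuous.*

*Then almost surely, for all sufficiently large $t$,*

$$s(t)^TWs(t)\ge\frac{2-o(1)}{\ln n}\,\mathrm{SDP}(W),$$

*where the term $o(1)$ depends only on $n$.*

**Proof :** Let $u^*$ be the limit given by Proposition 3.3, and let $x=g^\kappa(u^*)$. By (4.5) and $\cosh\varphi\le|\sinh\varphi|+1$,

$$\mathrm{SDP}\le\sum_ih'(x_i)\le2L\sum_i|u_i^*|(1-|x_i|)+2Ln\theta .$$

For large $t$ the answer $s$ satisfies $s_iu_i^*=|u_i^*|$ for all $i$. Since $Wx=u^*$,

$$0\le(s-2x)^TW(s-2x)=s^TWs-4\sum_i|u_i^*|(1-|x_i|).$$

Thus $\mathrm{SDP}\le\frac L2s^TWs+2Ln\theta$. Finally, $2Ln\theta=O(\kappa/\ln n)=O(\mathrm{SDP}/\ln n)$. ∎

One of the values $\kappa=2^j\operatorname{tr}W$, $0\le j\le\lceil\log_2n\rceil$, satisfies (i). So $O(\log n)$ runs remove the need to know the optimal value.

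### 4.3 Non-Monotone Trajectories

**Theorem 4.3** *For all positive integers $n,B$ and all $\epsilon\in(0,1)$ there are a grid start, a time $T$ and a random schedule, with $Q$ and $T$ polynomial in $n/\epsilon$, such that the following holds. Suppose that*

**(i)** *$W$ is a symmetric integer $n\times n$ matrix with nonnegative diagonal.*

**(ii)** *$\max|W_{ij}|=B$.*

*Then $s(T)$ is the hyperplane rounding, by an independent Gaussian vector, of random unit vectors satisfying*

$$\mathbb E\sum_{i,j}W_{ij}\,v_i\cdot v_j\ge\mathrm{SDP}(W)-\epsilon B. \tag{4.6}$$

*In particular, $\mathbb E\,s(T)^TWs(T)\ge\frac2\pi(1-\epsilon)\mathrm{OPT}(W)$ if $W\succeq0$. For a signed graph, $\mathbb E\operatorname{sat}(s(T))\ge0.878(1-\epsilon)\max\operatorname{sat}$. Each $g_t$ is bounded by 1, is 1-Lipschitz, and can be evaluated by polynomially many elementary operations.*

The proof has two parts. First, a non-monotone activation lets each neuron keep its history in the digits of its potential. Storing data in digits is an idea of Siegelmann and Sontag [17]. Second, the neurons use this memory to learn individual gains, which play the role of the dual variables of Problem 2.2.

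Call a sequence $x^1,x^2,\dots$ a *local computation* if

$$x_i^{k+1}=\phi_k\big((Wx^0)_i,\dots,(Wx^k)_i\big),$$

where the functions $\phi_k$ take values in the grid $[-1,1]\cap Q^{-1}\mathbb Z$.

**Proposition 4.4** *Suppose that $W$ is an integer matrix with entries bounded by $B$, and that $x^0$ lies in the grid. For any local computation there is a schedule, depending only on $n,B,Q$ and the $\phi_k$, such that $g_k(u(k))$ is a positive multiple of $x^{k+1}$ for every integer $k\ge0$. Each $g_t$ is bounded by 1 and is 1-Lipschitz.*

**Proof :** Let $b=4nBQ$, $\delta_k=b^{-k}/Q$ and $U^k=\sum_{j\le k}b^{-j}Wx^j$. Then

$$U_i^k/\delta_k=\sum_{j\le k}b^{k-j}\,Q(Wx^j)_i$$

is an expansion in base $b$ with integer digits of absolute value at most $b/4$. Such an expansion is unique.

Define $\Psi_k:\mathbb R\to\mathbb R$ as follows. Within distance $\delta_k/4$ of a multiple of $\delta_k$, it equals $b^{-k-1}\phi_k$ evaluated on the history encoded by that multiple, or zero if the multiple encodes no history. Elsewhere it interpolates linearly. Its slope is at most $4Q/b\le1$ in absolute value. Put $g_t(v)=e^{-t}\Psi_k(e^tv)$ for $k\le t<k+1$.

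On this time interval $U=e^tu$ satisfies $\dot U=W\Psi_k(U)$. If $U(k)=U^k$, the solution is

$$U(t)=U^k+(t-k)\,b^{-k-1}Wx^{k+1},$$

because no coordinate moves by more than $b^{-k-1}nB=\delta_k/4$. The claim follows by induction. ∎

The local computation below combines rank-one updates in the style of Hazan [8] with the generalized power method [10]. For general message-passing networks that solve such relaxations, see [19].

**Proof of Theorem 4.3 :** *Notation.* Let $1/\theta=\lceil Cn^2/\epsilon\rceil$, where $C$ is a large absolute constant. Put

$$\beta=\theta^{12},\quad Q=\beta^{-4},\quad K=\theta^{-2},\quad\eta=\frac{\beta^2}{2n^2},\quad R=\lceil\eta^{-1}\ln(1/\theta)\rceil .$$

Let $W'=(W+nBI)/(2nB)$. Then $0\preceq W'\preceq I$ and $S:=\mathrm{SDP}(W')\le n$. Let $A$ be the symmetric square root of $W'$, with rows $a_i$. After the network outputs a vector $x$, neuron $i$ knows $x_i$ and $(Wx)_i$. It therefore knows $(W'x)_i=a_i\cdot y$ for $y=Ax$.

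The *label* of neuron $i$ is the nonnegative integer $Q(Wx^0)_i+nBQ$. Call two neurons *twins* if their rows of $W$ are equal. Twins have identical histories. With probability at least $1-n^2/Q\ge1-\theta$, only twins share a label. Assume this until the last step.

Given a random bit string, let $\chi_i$ be $-1$ raised to the inner product of that string with the binary digits of the label of $i$. Twins receive the same sign, and $\mathbb E\chi_i\chi_j=0$ for all other pairs. The strings are part of the schedule.

*The computation.* We maintain implicitly a matrix $X\succeq0$, initially zero. Neuron $i$ knows

$$w_i=\sqrt{\theta^2+a_i^TXa_i}.$$

Each of $R$ rounds has four steps.

1. Replace $X$ by $(1-\eta)X$ and update $w$.
2. Draw fresh signs $\chi$, output $\beta^2\chi$, and let $y_0=\beta^2A\chi$.
3. For $0\le k<K$, output the vector $x$ whose coordinates are $(a_i\cdot y_k)/\sqrt{w_i^2+(a_i\cdot y_k)^2}$ rounded to the grid, and let $y_{k+1}=Ax$.
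4. Replace $X$ by $X+y_Ky_K^T$.

This is a local computation. We measure its progress by $\Phi=\sum_iw_i-\frac12\operatorname{tr}X$.

Write $\sigma$ for $\sum w_i$ after Step 1. Before that step the sum was at most $\sigma/\sqrt{1-\eta}$. So Step 1 changes $\Phi$ to at least

$$(1-\eta)\Phi+(1-\sqrt{1-\eta})\,\sigma\ \ge\ (1-\eta)\Phi+\eta\sigma/2. \tag{4.7}$$

*Ascent.* Steps 2–4 add $E(y_K)-E(0)$ to $\Phi$, where

$$E(y)=\sum_i\sqrt{w_i^2+(a_i\cdot y)^2}-\tfrac12|y|^2 .$$

This is the dual energy (3.1) with a separate gain for each neuron. Step 3 reads $y_{k+1}=y_k+\nabla E(y_k)+\rho_k$, where $|\rho_k|\le\sqrt n\beta^4$. Since $E+\frac12|y|^2$ is convex,

$$E(y_{k+1})\ge E(y_k)+\tfrac12|\nabla E(y_k)|^2-\tfrac12|\rho_k|^2 .$$

Also $E(y_0)\ge E(0)-n\beta^4/2$. Therefore

$$E(y_K)-E(0)\ge\tfrac12\sum_{k<K}|\nabla E(y_k)|^2-n\beta^4. \tag{4.8}$$

*Instability.* Suppose that $\sigma<S/(1+\theta)$. Let $D=\operatorname{diag}(w)$ and $M=AD^{-1}A$. The largest eigenvalue of $M$ exceeds $1+\theta$, since otherwise $(1+\theta)w$ would be dual feasible for $W'$.

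There is a top unit eigenvector $e$ that is constant on each twin class. Indeed, the space of such vectors is invariant under $A$ and $D$. Its orthogonal complement is spanned by the differences of the coordinate vectors of twins $i,j$, and these have eigenvalue $1/(2w_i)$. On the space itself, $M$ has the same eigenvalues as $D^{-1/2}W'D^{-1/2}$. The Rayleigh quotient of the latter at the indicator of the class of $i$ is at least $1/(2w_i)$, because $W_{ii}\ge0$.

The vector $Ae$ is also constant on twin classes, and $|Ae|^2\ge\theta\,e^TMe\ge\theta$. The variable $(Ae\cdot\chi)^2$ has mean at least $|Ae|^2$ and never exceeds $n|Ae|^2$. So with probability at least $1/(2n)$ it is at least $|Ae|^2/2$, and then

$$|e\cdot y_0|\ge\beta^2\sqrt{\theta/2}\ge\theta^{25}.$$

We claim that in this event $|\nabla E(y_k)|>\beta$ for some $k<K$. If not, then $|y_k|\le3K\beta=3\theta^{10}$ for all $k\le K$. The inequality $|z/w-z/\sqrt{w^2+z^2}|\le|z|^3/w^3$ gives

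$$|y_{k+1}-My_k|\le(3\theta^9)^3+\sqrt n\beta^4\le\theta^{26}/2 .$$

By induction, $|e\cdot y_k|\ge(1+\theta/2)^k\theta^{25}$. For $k=K$ and small $\theta$ this exceeds $3\theta^{10}$, a contradiction.

Thus, when $\sigma<S/(1+\theta)$, the first term on the right of (4.8) has expectation at least $\beta^2/(4n)\ge\eta S/2$. Whether or not this case occurs, (4.7) and (4.8) give

$$\mathbb E[\Phi_{\rm new}\mid\text{past}]\ge(1-\eta)\Phi+\frac{\eta S}{2(1+\theta)}-n\beta^4 .$$

Initially $\Phi\ge0$, and $n\beta^4/\eta\le\theta$. After $R$ rounds,

$$2\,\mathbb E\Phi\ge\frac{1-\theta}{1+\theta}S-2\theta\ge S-4n\theta .$$

*Rounding.* The final matrix is $X=YY^T$, where column $r$ of $Y$ is $(1-\eta)^{(R-r)/2}$ times the vector $y_K$ of round $r$. Neuron $i$ knows $Y^Ta_i$. Let $v_i$ be its normalization, or a fixed unit vector if it is zero. The last output is $\operatorname{sgn}(v_i\cdot\gamma)$, where the Gaussian vector $\gamma$ is part of the schedule. Proposition 4.4 makes this output the answer at time $T=R(K+1)$.

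If $V$ has rows $v_i$, then

$$\sum W'_{ij}\,v_i\cdot v_j=\|AV\|_F^2\ge2\langle AV,Y\rangle-\|Y\|_F^2=2\sum_i|Y^Ta_i|-\operatorname{tr}X\ge2\Phi-2n\theta .$$

The expected error is thus at most $6n\theta$ for $W'$, that is, $12n^2B\theta$ for $W$. Collisions of labels add at most $2n^2B\theta$. This proves (4.6).

The two consequences follow from Theorem 2.3. For $W\succeq0$ we use $B\le\mathrm{OPT}$. For signed graphs we use $B\le\sum|W_{ij}|$ and $\max\operatorname{sat}\ge\frac12$. ∎

## 5 Relationship to Known Heuristics for Cut Problems

### 5.1 Mean-Field Annealing

On signed graphs, random guessing guarantees the ratio $1/2$, and Theorem 4.3 guarantees $0.878(1-\epsilon)$. Monotone networks guarantee no constant above $1/2$.

**Corollary 5.1** *For infinitely many $n$ there is a signed graph on $n$ vertices with $\max\operatorname{sat}\ge1-O(1/\ln n)$ and the following property. For either start, with probability $1-o(1)$, every monotone schedule has $\operatorname{sat}(s(t))\le\frac12+O(1/\ln n)$ for all $t$.*

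**Proof :** Take $W$, $m$ and $\mathcal K$ from Theorem 4.1, and let $q=\lceil\sqrt m\rceil$. Let $W^\circ$ be the $q\times q$ block matrix with zero diagonal blocks and all other blocks equal to $W$. Let $n$ now denote its order. The cones $\pm\mathcal K^q$ satisfy Proposition 3.2.

Let $x^0_j$ be block $j$ of the start. Let $H_j\in[-2,2]$ be the contribution of its hubs to $p\cdot x^0_j$. The sum

$$\sum_j\big(|p\cdot x_j^0-H_j|+2|\ell\cdot x_j^0|\big)$$

has mean at most $6q/m$. So it is at most 1 with probability $1-o(1)$. By the central limit theorem, $|\sum H_j|\ge3$ with probability $1-o(1)$.

Suppose that both events occur, and by symmetry that $\sum H_j\ge3$. Then each $z_j=\sum_{j'\ne j}x^0_{j'}$ satisfies $p\cdot z_j\ge2|\ell\cdot z_j|$. Block $j$ of $u(0)$ is $Wz_j$, so $u(0)\in\mathcal K^q$ by (4.2).

Put $P=q(q-1)\|p\|_1^2$ and $\Lambda=2\lambda q(q-1)\|\ell\|_1^2$, so that $P/\Lambda=O(1/\ln n)$. By (4.4) and the Cauchy–Schwarz inequality, every answer has value at most $2P$. The vector with $\operatorname{sgn}\ell$ in every block has value at least $\Lambda$. Finally, $\Lambda\le\sum|W^\circ_{ij}|\le\Lambda+P$. ∎

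### 5.2 Simulated Annealing

The results above concern one noiseless run. For the stochastic counterpart of (1.1), a similar construction withstands both noise and restarts.

A *Boltzmann machine* starts uniformly in $\{-1,1\}^n$. At each step it selects a nondecreasing $g:\mathbb R\to[-1,1]$, which may depend on $W$ and on the past. It then draws $i$ uniformly and resets $x_i=\pm1$ with mean $g((Wx)_i)$. Heat-bath simulated annealing, with any temperature schedule, is a special case.

**Proposition 5.2** *For infinitely many $n$ there is a signed graph on $n$ vertices with $\max\operatorname{sat}\ge1-O(1/\ln n)$ and the following property. With probability $1-e^{-\Omega(\sqrt n)}$, any given Boltzmann machine has $\operatorname{sat}\le\frac12+O(1/\ln n)$ throughout its first $e^{\sqrt n/20}$ steps.*

**Proof :** Let $N=2^m$ and $N_k=2^kN$. Take a hub $0$ and layers $k=1,\dots,m$. Layer $k$ has $N_k$ vertices with $\ell_i=1/N_k$ and $N_k$ vertices with $\ell_i=-1/N_k$. Put $\ell_0=0$ and $W_{0i}=15|\ell_i|$, and put $W_{ij}=\ell_i\ell_j$ for distinct $i,j\ne0$. Then $n<4N^2$, $\|\ell\|_1=2m$ and $|\ell|^2\le2/N$.

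The total weight $\sum|W_{ij}|$ is $4m^2+O(m)$, and $\operatorname{sgn}\ell$ has value at least $4m^2-1$. Let $Y=\ell\cdot x$. If $|Y|\le4$, then $x^TWx\le16+60m$. It remains to show that $|Y|$ stays at most 4.

While it does, the fields $(Wx)_i$ of layer $k$ lie in $x_0\cdot[10/N_k,20/N_k]$. These intervals have disjoint interiors. Each layer contributes to $\sum\ell_ig((Wx)_i)$ at most the oscillation of $g$ on its interval, in absolute value. So the whole sum lies in $[-2,2]$. The next increment $\Delta$ of $Y$ therefore satisfies

$$\mathbb E\Delta\le\frac{2-Y}{n},\qquad\mathbb E\Delta^2\le\frac8{nN},\qquad|\Delta|\le\frac1N .$$

Let $\alpha=N/8$. For $3\le Y\le4$ we get $\mathbb Ee^{\alpha\Delta}\le1+\alpha\mathbb E\Delta+\alpha^2\mathbb E\Delta^2\le1$. For $Y<3$ we have $e^{\alpha(Y+\Delta)}\le e^{3\alpha+1}$. Thus the expectation of $e^{\alpha Y}$, stopped when $|Y|>4$, grows by at most $e^{3\alpha+1}$ per step. The same holds for $-Y$.

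By Hoeffding's inequality, initially $|Y|\le3$ except with probability $2e^{-9N/4}$. Given this, the probability of stopping within $T$ steps is at most $2(T+1)e^{1-N/8}$. Since $N>\sqrt n/2$, the claim follows. ∎

### 5.3 Degree Normalization

The preceding instances have very unequal degrees. A natural remedy is to divide each row by its degree. For Max-Cut with nonnegative adjacency matrix $A$ and degree matrix $D$, this means using $W=-D^{-1}A$ in the differential equation of (1.1).

Annealing from a very small perturbation of the origin begins with a long, nearly linear phase. We model that phase as exactly linear, and show that normalization then fails to recover the ratio $0.878$.

**Proposition 5.3** *For every $\epsilon>0$ there is a graph with nonnegative weights such that, for almost every $u(0)$, there is a $t_0$ with the following property. Suppose that*

**(i)** *$W=-D^{-1}A$ and $g_t(v)=v$ for $t<t_0$.*

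**(ii)** *$g_t$ is odd and strictly increasing for $t\ge t_0$.*

*Then every answer after time $t_0$ cuts at most $6/7+\epsilon$ times the weight of a maximum cut.*

**Proof :** *The graph.* Take the even cycle $1^+,\dots,m^+,m^-,\dots,1^-$ with $m\ge3$, and one more vertex $0$. For $0<\omega\le3$ use these weights.

| Edge | Weight |
|---|---|
| $0,\,1^\pm$ | $\omega$ |
| $1^+,\,1^-$ | $4-\omega$ |
| $a^\pm,\,(a+1)^\pm$ | $2^{2-a}$ |
| $m^+,\,m^-$ | $2^{2-m}$ |

The total weight is at most $12+\omega$. Deleting the edges $1^+1^-$ and $m^+m^-$ leaves a path, so the maximum cut is at least $8+2\omega-2^{4-m}$.

Change the signs of alternate coordinates on the cycle. This commutes with odd activations. It makes the entries of $W$ positive on all edges except one at vertex $0$, say $0\,1^-$. In these coordinates let

$$\mathcal K=\{x:\ |x_0|\le x_{1^\pm},\ \ \max(x_{a^+},x_{a^-})\le\min(x_{(a+1)^+},x_{(a+1)^-})\text{ for }a<m\}.$$

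*Invariance.* We check that $(W+I)\mathcal K\subseteq\mathcal K$. At a cycle vertex, write $(Wx)_i=\frac23d_i+\frac13e_i$. Here $e_i$ is the value at the neighbor on the next level, or at the other top vertex if $i=m^\pm$. The term $d_i$ is the value at the neighbor on the previous level, except that $d_{1^\pm}=\pm\frac\omega4x_0+(1-\frac\omega4)x_{1^\mp}\le x_{1^\mp}$.

Let $i$ be on level $a\ge1$ and $j$ on level $a+1$. Then $d_j\ge d_i$, unless $a=1$ and $i,j$ are adjacent. In that case $d_j=x_i$ and $d_i\le x_j$. Likewise $e_j\ge e_i$, unless $a+1=m$ and $i,j$ are adjacent. In that case $e_i=x_j$ and $e_j\ge x_i$. In all cases $(Wx)_j-(Wx)_i\ge x_i-x_j$.

For vertex $0$, let $\mu\le\nu$ be the two values on level 1. Then $|x_0+(Wx)_0|\le\mu+(\nu-\mu)/2=(\mu+\nu)/2$, while

$$x_{1^\pm}+(Wx)_{1^\pm}\ge x_{1^\pm}-\tfrac\omega6\mu+(1-\tfrac\omega6)x_{1^\mp}\ge(\mu+\nu)/2 .$$

Hence Proposition 3.2 applies to $\pm\mathcal K$ and odd schedules. The flow maps are homeomorphisms, so the interiors are invariant too.

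*The linear phase.* The matrix $W$ is diagonalizable with real eigenvalues. It commutes with the involution that negates $x_0$ and exchanges $x_{a^+}$ with $x_{a^-}$. Let $\lambda_\pm(\omega)$ be its largest eigenvalues on the $\pm1$ eigenspaces of this involution.

On the $+1$ eigenspace, $x_0=0$, and $W$ acts as an irreducible nonnegative matrix with row sums at most 1, the first being smaller. So $\lambda_+<1$ is simple there and has a positive eigenvector $\xi$. The equations

$$(1-\lambda_+)\xi_a=\tfrac23(\xi_a-\xi_{a-1})-\tfrac13(\xi_{a+1}-\xi_a),\qquad2\le a\le m,\quad\xi_{m+1}:=\xi_m,$$

show by downward induction that $\xi_a>\xi_{a-1}$. Thus $\xi$ is interior to $\mathcal K$.

If $\lambda_->\lambda_+$, with eigenvector $\zeta$, then applying $e^{tW}$ to $\xi\pm\delta\zeta$ for small $\delta$ would give $\pm\zeta\in\mathcal K$ in the limit. This is impossible, so $\lambda_-(3)\le\lambda_+(3)$.

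Decreasing $\omega$ increases a diagonal entry on the $+1$ eigenspace, so it strictly increases $\lambda_+$. On the $-1$ eigenspace, in the coordinates $x_0,x_{1^+},\dots,x_{m^+}$, the off-diagonal entries are nonnegative and no entry increases. So $\lambda_-$ does not increase. Hence for $\omega<3$ the vector $\xi$ spans the dominant eigenspace. Almost every linear trajectory therefore enters the interior of $\mathcal K$ or of $-\mathcal K$.

*The value.* From then on, in the original coordinates, every answer alternates around the cycle. It misses one edge at vertex $0$, so it cuts at most 12. The lower bound on the maximum cut tends to 14 as $\omega\uparrow3$ and $m\to\infty$. ∎

Two questions remain open. The first is the exact ratio of degree-normalized monotone networks. The second is whether Theorem 4.3 can be made robust to inverse-polynomial noise.
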